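# Subspace Thresholding for Sparse Spiked Wigner Models: The Exact Signal Strength Requirement

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Xian and Ying proved that column thresholding estimates an $s$-sparse unit vector $u\in\mathbb R^d$ from $Y=\beta uu^\top+W$ to accuracy $\zeta$ once $\beta\ge C\zeta^{-1}\|u\|_\infty^{-1}\sqrt{s\log d}$. We replace this sufficient condition by a sharp threshold $\beta_*(u,\zeta)$ for each individual spike, with an explicit leading constant. One tuning-free algorithm, nearly linear in the size of $Y$, succeeds at $(1+\varepsilon)\beta_*$. A matching lower bound for low-degree polynomials holds at $(1-\varepsilon)\beta_*$. The two bounds determine the whole error curve whenever $\beta\|u\|_\infty^2\ge\log^5d$ and $\beta\le d^{1/2-\delta}$.

## 1. Introduction

In the sparse spiked Wigner model one observes
$$Y=\beta uu^\top+W,\tag{1}$$
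where $u\in\mathbb R^d$ is an $s$-sparse unit vector and $W\sim\mathrm{GOE}(d)$ has off-diagonal variance 1 and diagonal variance 2. The loss is $\mathrm{dist}(u,\hat u)=\min_\pm\|u\pm\hat u\|$. For a unit vector $\hat u$, the bound $\mathrm{dist}(u,\hat u)\le\zeta$ with $\zeta\in(0,1]$ is equivalent to
$$\langle u,\hat u\rangle^2\ge\gamma:=(1-\zeta^2/2)^2 .$$

**Information-theoretic limits** With unlimited computation, constant accuracy needs $\beta$ of order $\sqrt s$, up to logarithms (Banks et al., 2018). For flat spikes, planted clique reductions indicate that efficient algorithms need $\min\{s,\sqrt d\}$ instead (Brennan et al., 2018).

**Polynomial-time algorithms** Three lines of work are closest to ours.

*Column thresholding.* Cai et al. (2026, Theorem 2.2) reach accuracy $\zeta$ when
$$\beta\ge C_1\zeta^{-1}\|u\|_\infty^{-1}\sqrt{s\log d},\tag{2}$$
with $C_1\approx82$. Their Theorem 3.1 replaces the product $\zeta^{-1}\|u\|_\infty^{-1}$ by a maximum, with a larger constant.

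*Profile-adaptive methods.* In the spiked covariance model, Xu et al. (2025) grow the support gradually and obtain a guarantee that depends on all the magnitudes of $u$. It holds up to an unspecified constant.

*Message passing.* Barbier et al. (2020) and Li & Wei (2022) analyse approximate message passing (AMP) for sparse spikes. Z. Li (2026) and Fu et al. (2026) prove that AMP is optimal among polynomials of growing degree. These optimality theorems concern i.i.d. priors with $\beta\asymp\sqrt d$.

**The remaining gap** None of these results locates the transition for a given non-uniform spike below the spectral scale. Constants matter there. As Corollary 2.3 shows, multiplying $\beta$ by a constant can decide whether anything beyond the largest entry is recovered.

**Our contributions**

- We give an explicit threshold $\beta_*(u,\zeta)$ and an algorithm that attains it within a factor $1+\varepsilon$ (Theorem 2.1). The only input is $Y$.
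- We prove a low-degree lower bound with the same constant, for every profile of magnitudes (Theorem 2.2).
- We find the exact worst case over the class in (2), including vanishing $\zeta$ (Corollary 2.3 and Theorem 3.1). For example, let $s=d^\phi$ and $\|u\|_\infty^2=d^{-\psi}$ with $0<\psi<\min\{\phi,1-\phi\}$. For every fixed $\zeta$, the factor $C_1\zeta^{-1}$ in (2) becomes
$$C_*=\begin{cases}\sqrt2\,\big(\sqrt{1-\phi+\psi}-\sqrt\psi\big),&3\psi\le1-\phi,\\ \sqrt{1-\phi-\psi},&3\psi\ge1-\phi.\end{cases}$$

Several ingredients come from earlier work. The upper bound uses Gaussian cloning (Brennan et al., 2018), firm thresholding (Gao & Bruce, 1997), and conditioning on orthogonalised queries (Bolthausen, 2014; Simchowitz et al., 2018; Li & Wei, 2022; Montanari & Wu, 2022). The scan over thresholds, and the two branches of $C_*$, parallel sparse mixture detection (Donoho & Jin, 2004). The lower bound applies the cumulant inequality of Schramm & Wein (2022) conditionally on side information. Conditional cumulants are also used by Z. Li (2026).

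**Notations:** Let $\ell=\log d$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathbf 1_i$ be the $i$-th coordinate vector. The nonzero magnitudes of $u$ are $a_1\ge a_2\ge\cdots$, and
$$E_k=\sum_{j\le k}a_j^2,\qquad L_j=\log(d/j),\qquad M_{kj}=\log(E_j/E_k).$$
Thus $ja_j^2\le E_j$, $E_{k+1}\le2E_k$, and $L_j,M_{kj}\in[0,\ell]$ for $k<j$. We fix $\varepsilon,\delta\in(0,1/2)$ and take $d$ large. Constants $C,c>0$ and $o(1)$ terms depend only on parameters declared fixed.

## 2. Subspace thresholding

### 2.1. Algorithm

Suppose the $k$ largest entries of $u$ are known. Multiplying $Y$ by their normalised vector gives a noisy copy of $u$ in which the $j$ largest entries have squared mean at least $\beta^2E_ka_j^2$. These entries separate from the noise when this quantity exceeds $2L_j$.

Less suffices when $E_j\gg E_k$. A cut above the signal mean keeps few true entries, and possibly many false ones. The surviving vector can still be better correlated with $u$ than the starting vector.

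The right cut depends on $u$, so we try all cuts and keep the span of the results. We use the entrywise maps
$$f_t(z)=\operatorname{sgn}(z)\min\{|z|,\,(t+1)(|z|-t)_+\},\qquad t=1,\dots,\lfloor3\sqrt\ell\rfloor .$$
Below, $P_m$ is the orthogonal projection onto the span of $q_1,\dots,q_m$.

**Algorithm 1** Subspace Thresholding

1. Draw $G\sim\mathrm{GOE}(d)$. Set $A=(Y+G/\ell)/\sqrt{1+\ell^{-2}}$ and $A'=(Y-\ell G)/\sqrt{1+\ell^{-2}}$.
2. Set $i_0=\arg\max_iA'_{ii}$, $h=A'\mathbf 1_{i_0}/|A'_{i_0i_0}|^{1/2}$, $q_1=\mathbf 1_{i_0}$ and $n=1$.
3. Repeat for $\lceil\ell^{3/2}\rceil$ rounds:
   - For each new $m\le n$, compute $\hat c_m=\langle h,q_m\rangle$ and $y_m=(I-P_m)Aq_m+\hat c_mP_mh$.
   - Set $z=\sum_{m\le n}\hat c_my_m/\|P_nh\|$.
   - For each $t$, orthonormalise $f_t(z)$ against $q_1,\dots,q_n$, append it as $q_{n+1}$, and increase $n$. If $f_t(z)$ is already in the span, use the first coordinate vector outside the span.
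4. Output $\hat u=P_nh/\|P_nh\|$.

In $y_m$, the matrix $hh^\top$ replaces $A$ on the subspace already explored. This removes the bias from reusing $A$, so every round has access to almost the full signal strength.

### 2.2. Computational Complexity

The algorithm uses at most $4\ell^2$ matrix–vector products and runs in time $O(d^2\log^2d)$. Column thresholding costs $O(d\log d+s^3)$, so it remains faster for small $s$.

### 2.3. Theoretical analysis

For $L,M\ge0$ define
$$R(L,M)=\begin{cases}\big(\sqrt{L+M}-\sqrt M\big)^2,&3M\le L,\\ (L-M)_+/2,&3M\ge L.\end{cases}$$
The barrier at rank $k\ge1$ and the threshold for accuracy $\zeta$ are
$$\beta_k^2=\min_{k<j\le\|u\|_0}\frac{1+2R(L_j,M_{kj})}{E_k\,a_j^2},\qquad\beta_*(u,\zeta)=\max_{k:\,E_k<\gamma}\beta_k .\tag{3}$$
An empty minimum is $\infty$ and an empty maximum is $0$.

#### 2.3.1. ESTIMATION ERROR

**Theorem 2.1.** *Let $u$ be any unit vector, and assume*
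$$\beta\|u\|_\infty^2\ge\ell^5.\tag{4}$$
*Each of the following holds for Algorithm 1 with probability at least $1-d^{-1}$.*

*(a) Let $K\le\|u\|_0$. Suppose that for every $k<K$ some $j>k$ satisfies $\beta^2E_ka_j^2\ge2R(L_j,M_{kj})+\varepsilon\ell$. Then $\langle\hat u,u\rangle^2\ge(1-o(1))E_K$.*

*(b) If $\beta_*(u,\zeta)\le d^{1/2-\delta}$ and $\beta\ge(1+\varepsilon)\beta_*(u,\zeta)$, then $\mathrm{dist}(u,\hat u)\le\zeta+o(1)$.*

The proof is in Appendix A.3. Condition (2) implies (4) unless $\|u\|_\infty<\ell^{9/2}/\sqrt s$, so only nearly flat spikes are left out. No sharp constant is expected for very sparse flat spikes, because enumerating small subsets gains any constant factor in polynomial time (Ding et al., 2024).

The gain over (2) can be polynomial. If $a_j^2\propto j^{-3/4}$ for $j\le s=d^\phi$, with $0<\phi<1$, then (3) gives $\beta_*^2\sim8\gamma^2s\log(d/s)$. Condition (2) asks for $\beta^2\gtrsim s^{5/4}\log d$.

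The Wigner analogue of the condition of Xu et al. (2025) is $\beta^2\gtrsim\ell\max_p p/E_p^2$, and $\beta_*^2$ is never of larger order for fixed $\zeta$. To see this, take $j=k+1$ in (3) and let $p$ be the first index with $E_p\ge\min\{2E_k,1\}$. Then $E_p\le3E_k$ and $pa_{k+1}^2\ge(1-\gamma)E_k$, so $\beta_k^2\le27\ell p/((1-\gamma)E_p^2)$.

#### 2.3.2. A MATCHING LOWER BOUND

Fix magnitudes $a_1,\dots,a_s$ with $s\le d/2$ and $E_s=1$. Place them at uniformly random distinct positions with independent uniform signs.

A *degree-$D$ estimator with $k$ hints* is a vector $F$ of polynomials of degree at most $D$ in $Y$. Its coefficients may be arbitrary measurable functions of the positions and signs of $a_1,\dots,a_k$ and of the corresponding $k$ columns of $Y$. The hints make the lower bound stronger, and they remove the sign ambiguity.

**Theorem 2.2.** *There is $c=c(\varepsilon,\delta)>0$ with the following property. Let $1\le k<s$,*
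$$\beta\le\min\{(1-\varepsilon)\beta_k,\ d^{1/2-\delta}\},\qquad D\le c\min\{d^{c},\,(\beta E_k/\ell)^{1/3}\}.$$
*Then every square-integrable degree-$D$ estimator with $k$ hints satisfies*
$$(\mathbb E\langle F,u\rangle)^2\le\big(E_k+d^{-c}(1-E_k)\big)\,\mathbb E\|F\|^2 .$$

The proof is in Appendix A.4. Under (4) the permitted degree is at least of order $\ell^{4/3}$. It is a power of $d$ whenever $\beta\|u\|_\infty^2$ is.

The two theorems determine the error curve. Let $\Gamma(\beta)=E_k$ for the first $k$ with $\beta_k>\beta$, and assume (4) and $\beta\le d^{1/2-\delta}$. Algorithm 1 attains squared correlation $\Gamma(\beta/(1+\varepsilon))-o(1)$. No estimator in Theorem 2.2 exceeds $\Gamma(\beta/(1-\varepsilon))+o(1)$.

#### 2.3.3. THE WORST CASE GIVEN SPARSITY AND PEAK

Let $\mathcal U$ be the set of unit vectors with $\|u\|_0\le s$ and $\|u\|_\infty\ge\mu$. Assume
$$s\mu^2\ge\ell^{10},\qquad s/\mu^2\le d^{1-\delta},\qquad\mu^2<\gamma .\tag{5}$$
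The last condition excludes the case where one coordinate already gives accuracy $\zeta$. With $L=\log(d/s)$, put
$$\bar\beta^2=2s\max\left\{\frac{R(L,\log\mu^{-2})}{\mu^2(1-\mu^2)},\ \frac{L}{\gamma(1-\gamma)}\right\}.\tag{6}$$

**Corollary 2.3.** *Fix $\zeta$ and assume (5). Then $\sup_{u\in\mathcal U}\beta_*(u,\zeta)=(1+o(1))\bar\beta$. This value is approached by the first barrier $\beta_1$ of spikes with one large entry and $s-1$ equal entries. If $\beta\ge(1+\varepsilon)\bar\beta$, then for every $u\in\mathcal U$, Algorithm 1 has $\mathrm{dist}(u,\hat u)\le\zeta$ with probability at least $1-d^{-1}$.*

The proof is in Appendix A.5. For $\mu=\zeta=1/2$ we get $\bar\beta\approx3.34\sqrt{s\log(d/s)}$, while (2) requires about $329\sqrt{s\log d}$.

## 3. A thresholded power step

One more multiplication extends (6) to vanishing error.

**Algorithm 2** Refinement

1. Keep the $s$ largest entries of $\hat u$ in absolute value and normalise, obtaining $v$.
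2. Soft-threshold $Yv$ at level $(1+\varepsilon/2)\sqrt{2\log(d/s)}$ and normalise, obtaining $\tilde u$.

**Theorem 3.1.** *Assume (5), $\zeta=\zeta_d\to0$ and $\beta\ge(1+\varepsilon)\bar\beta$. Then for every $u\in\mathcal U$, $\mathrm{dist}(u,\tilde u)\le\zeta$ with probability at least $1-2d^{-1}$.*

The proof is in Appendix A.6. When the second term of (6) dominates, the error is $(1+O(\varepsilon))\sqrt{2s\log(d/s)}/\beta$. This is the classical constant for sparse normal means (Donoho et al., 1992). The slack in Theorem 2.2 is relative to $1-E_k$, so (6) remains sharp for low-degree estimators as long as $\bar\beta\le d^{1/2-\delta}$.

## 4. Conclusions

Formula (3) gives the signal strength needed for each spike, including the constant, and one algorithm attains it for all spikes satisfying (4). The results are asymptotic. The lower bound concerns low-degree estimators and is only evidence of hardness for general efficient algorithms. The sharp constant for $\beta=d^{1/2-o(1)}$ is not determined here.

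## A. Proofs

We use Bernstein's inequality, Chernoff bounds and Gaussian concentration for Lipschitz functions in their standard forms.

### A.1. Auxiliary Lemmas

**Lemma A.1** (Schramm & Wein, 2022, Theorem 2.2 and Section 2.5). *Let $(\xi,X)\in\mathbb R\times\mathbb R^N$ be bounded, and let $Z\sim\mathcal N(0,I_N)$ be independent of it. Let $\kappa_\alpha$ be the joint cumulant of $\xi$ and $\alpha_i$ copies of each $X_i$. Every polynomial $f$ of degree at most $D$ satisfies*
$$(\mathbb E\,\xi f(X+Z))^2\le\mathbb E f(X+Z)^2\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha! .$$

Their statement takes $\xi$ to be a function of $X$. The form above follows by appending the coordinate $\eta\xi$ to $X$ and letting $\eta\to0$.

**Lemma A.2.** *The function $R$ has the following properties.*

*(a) $R(L,M)=\sup_{0<\vartheta\le1}\frac{(\vartheta L-M)_+}{\vartheta(1+\vartheta)}$. Hence $R$ is nondecreasing in $L$, nonincreasing in $M$, and $(L-M)/2\le R\le L$.*

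*(b) With $w=\min\{M,(L-M)_+/2\}$ and $t_*=\sqrt{2R}+\sqrt{2w}$, we have $L-M+2w\le t_*^2/2\le L+M$.*

*(c) For each $\eta>0$ there is $\sigma\in(0,1/2)$ such that, on $[0,2\ell]^2$, moving each argument by at most $\sigma\ell$ changes $R$ by at most $\eta\ell$.*

*Proof.* (a) The derivative of $(\vartheta L-M)/(\vartheta+\vartheta^2)$ has the sign of $M+2M\vartheta-L\vartheta^2$. If $3M\ge L$, the maximum is at $\vartheta=1$. Otherwise it is at $\vartheta=\sqrt M/(\sqrt{L+M}-\sqrt M)$, understood as a limit if $M=0$. Substitution gives $R$.

(b) In the cases $3M\le L$, $M\le L\le3M$ and $L\le M$, the pair $(w,t_*^2/2)$ equals $(M,L+M)$, $((L-M)/2,2(L-M))$ and $(0,0)$ respectively.

(c) $R$ is homogeneous of degree one and uniformly continuous on $[0,2]^2$. ∎

### A.2. Technical Lemmas

Let $g$ be standard Gaussian, scalar or vector according to context. Put $Q(y)=\mathbb P(g>y)$ and $\pi_t(y)=\mathbb P(|y+g|>t)$. For $\nu\in\mathbb R^d$ and an integer $1\le t\le3\sqrt\ell$, define
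$$N_t=\mathbb E\langle f_t(\nu+g),\nu\rangle,\quad S_t=\mathbb E\|f_t(\nu+g)\|^2,\quad H_t=\sum_i\nu_i^2\pi_t(\nu_i),\quad Z_t=de^{-t^2/2}.$$

We use three elementary facts:

- $\pi_t(y)\ge\pi_t(0)\ge d^{-5}$ for all $y$, and $\pi_t(y)\ge1/2$ for $|y|\ge t$.
- For $|y|\le2t$, moving $y$ or $t$ by at most $\ell^{-1/2}$ changes $\pi_t(y)$ by at most a constant factor. This follows from $|(\log Q)'(y)|\le1+|y|$.
- $f_t$ is odd and $C\sqrt\ell$-Lipschitz, with $f_t'(z)\ge1\{|z|>t\}$ almost everywhere and $|f_t(z)|\le|z|\,1\{|z|>t\}$.

**Lemma A.3.** *Every coordinate contributes nonnegatively to $N_t$, and $N_t\ge cH_t/\ell$. Also*
$$\mathbb Ef_t(y+g)^2\le C(y^2+\ell)\pi_t(y),\qquad\sum_i(\nu_i^2+\ell)\pi_t(\nu_i)\le C\ell^2(H_t+Z_t).$$

*Proof.* For $y>0$ we have $\mathbb Ef_t(y+g)\ge\int_0^y\pi_t$. If $y>2t$, the integral is at least $y/4$. Otherwise it is at least $c\min\{y,\ell^{-1/2}\}\pi_t(y)\ge cy\pi_t(y)/\ell$. This proves the claims on $N_t$.

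The bound on $\mathbb Ef_t^2$ follows from $\mathbb E[g^2;\,g^2>20\ell]\le d^{-5}\le\pi_t(y)$. For the sum, coordinates with $|\nu_i|\le\ell^{-1/2}$ have $\pi_t(\nu_i)\le Ce^{-t^2/2}$. The others have $\nu_i^2+\ell\le2\ell^2\nu_i^2$. ∎

The next lemma is the source of the constant in the upper bound.

**Lemma A.4.** *Let $\nu=\pm\sqrt\Lambda\,u$, and let $k<j$ satisfy $\Lambda a_j^2\ge2R(L_j,M_{kj})+\varepsilon\ell/2$. Then some integer $1\le t\le3\sqrt\ell$ satisfies*
$$\min\{H_t,\ N_t,\ N_t^2/S_t\}\ge(1-o(1))\Lambda E_{k+1}.$$

*Proof.* Lemma A.3 gives $N_t^2/S_t\ge cH_t^2/(\ell^4(H_t+Z_t))$. Since $E_{k+1}\le2E_k$, the conclusion holds at any $t$ with
$$\min\{H_t,\ H_t^2/Z_t\}\ge\ell^5\Lambda E_k.\tag{7}$$
Write $L=L_j$, $M=M_{kj}$ and $b=\sqrt\Lambda a_j\ge1$. Keeping the $j$ largest coordinates, and using $j\le\Lambda E_j$, gives
$$H_t\ge\Lambda E_jQ(t-b),\qquad Z_t\le\Lambda E_je^{L-t^2/2}.\tag{8}$$
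By Lemma A.2(c) there is a fixed $\sigma\in(0,1/2)$ with $b^2\ge2R(L',M')$, where $L'=L+\sigma\ell$ and $M'=(M-\sigma\ell)_+$.

*Case 1: $M\ge\sigma\ell$.* Take $w,t_*$ from Lemma A.2(b) at $(L',M')$, and let $t=\max\{1,\lceil t_*\rceil\}\le3\sqrt\ell$. Then $t-b\le\sqrt{2w}+1$, so $Q(t-b)\ge e^{-w}d^{-o(1)}$. By (8) and $E_j=E_ke^M$,
$$H_t\ge\Lambda E_ke^{M-w}d^{-o(1)}\ge\Lambda E_kd^{\sigma-o(1)},$$
$$H_t^2/Z_t\ge\Lambda E_ke^{M-2w-L+t_*^2/2}d^{-o(1)}\ge\Lambda E_kd^{2\sigma-o(1)}.$$
Thus (7) holds.

*Case 2: $M<\sigma\ell$.* Now $b^2\ge2L+2\sigma\ell$. Put $t_0=\lceil\sqrt{2L+\sigma\ell}\rceil$, $r=\lceil\ell^{1/4}\rceil$ and $t=t_0+r$. Then $b\ge t+r+1$ and $Z_{t_0}\le\Lambda E_j$. If $H_{t_0}\ge\ell^5\Lambda E_j$, then (7) holds at $t_0$. We therefore assume $H_{t_0}<\ell^5\Lambda E_j$ and work at level $t$.

For $|\nu_i|<t_0$, the inequality $Q(y+r)\le e^{-r^2/2}Q(y)$ for $y\ge0$ gives $\pi_t(\nu_i)\le e^{-r^2/2}\pi_{t_0}(\nu_i)$. By Lemma A.3, these coordinates contribute at most $C\ell^7e^{-r^2/2}\Lambda E_j=o(\Lambda E_j)$ to $S_t$.

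The coordinates with $|\nu_i|\ge t_0$ satisfy $\sum\nu_i^2\le2H_{t_0}$. Their contributions to $S_t$ and $N_t$ from the events $|g_i|>r$ total at most $Ce^{-r^2/4}H_{t_0}=o(\Lambda E_j)$ in absolute value. On $|g_i|\le r$ we have $z_i:=\nu_i+g_i=(1+o(1))\nu_i$, and hence
$$f_t(z_i)^2\le z_if_t(z_i)=(1+o(1))\nu_if_t(z_i).$$
It follows that $S_t\le(1+o(1))N_t+o(\Lambda E_j)$.

Finally, the $j$ largest coordinates have $f_t(z_i)=z_i$ on $|g_i|\le r$. So both $N_t$ and $H_t$ are at least $(1-o(1))\Lambda E_j$, which completes the proof. ∎

**Lemma A.5.** *Fix $\nu$ and $t$ with $H_t\ge\ell^8$. With probability at least $1-d^{-5}$, simultaneously for all $\|\Delta\|\le\ell^{-2}\sqrt{H_t}$, the vector $v=f_t(\nu+g+\Delta)$ satisfies*
$$\langle v,\nu\rangle\ge(1-o(1))N_t,\qquad\|v\|\le\sqrt{S_t}+C\ell+C\sqrt\ell\,\|\Delta\|.$$

*Proof.* The second bound follows from Gaussian concentration and the Lipschitz bound on $f_t$. Write $H=H_t$. By Lemma A.3, it suffices to show $|\langle v,\nu\rangle-N_t|\le CH\ell^{-3/2}$.

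The coordinates with $|\nu_i|>t$ have $\sum\nu_i^2\le2H$. Their part of $\langle v,\nu\rangle$ is therefore $C\sqrt{\ell H}$-Lipschitz in $g+\Delta$. It differs from its unperturbed mean by at most $C\sqrt{\ell H}(\sqrt\ell+\|\Delta\|)\le CH\ell^{-3/2}$.

Let $J=\{i:|\nu_i|\le t\}$, and first take $\Delta=0$. Clip each $g_i$ at $\pm6\sqrt\ell$. With probability $1-O(d^{-17})$ nothing changes, and the mean of the sum moves by at most 1. The clipped summands are bounded by $C\ell$ and have total variance at most $C\ell H$. Bernstein's inequality bounds the deviation by $C(\ell\sqrt H+\ell^2)$.

Within $J$, the perturbation can change $f_t$ only on
$$J_1=\{i\in J:|\nu_i+g_i|>t-\ell^{-1/2}\}\quad\text{or}\quad J_2=\{i\in J:|\Delta_i|>\ell^{-1/2}\}.$$
We have $\mathbb E\|\nu_{J_1}\|^2\le CH$, so Bernstein's inequality gives $\|\nu_{J_1}\|^2\le CH$. Also $\|\nu_{J_2}\|^2\le9\ell^2\|\Delta\|^2\le H$. The effect of $\Delta$ is thus at most $C\sqrt{\ell H}\|\Delta\|\le CH\ell^{-3/2}$. ∎

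The last lemma handles the dependence between rounds.

**Lemma A.6.** *Assume (4). Algorithm 1 can be coupled with a standard Brownian motion $B$ in $\mathbb R^d$ so that the following holds with probability $1-O(d^{-2})$. For every $n$, with $p=\|P_nu\|^2$,*
$$p\ge(1-o(1))E_1,\qquad\langle P_nh,u\rangle^2/\|P_nh\|^2=(1+o(1))p.$$
*In every round, with $p$ evaluated at its start,*
$$z=\pm\sqrt\Lambda\,u+B(V)/\sqrt V+\Delta,\qquad\Lambda=(1+o(1))\beta^2p,\qquad\|\Delta\|\le C\ell^{-3}\beta p,$$
*where $(\Lambda,V)$ belongs to a deterministic set of size $O(d^2\ell^2)$.*

*Proof.* Put $x=\beta^{1/2}(1+\ell^{-2})^{-1/4}u$ and $\tau_0=\|x\|_\infty^2\ge\ell^5/2$. A covariance computation gives $A=xx^\top+W_1$ and $A'=xx^\top+\ell W_2$, with independent GOE matrices $W_1,W_2$.

*Step 1: The vector $h$.* Condition on the diagonal of $W_2$, whose entries are at most $C\sqrt\ell$ in absolute value with the required probability. Then $x_{i_0}^2$ and $A'_{i_0i_0}$ both equal $\tau_0+O(\ell^{3/2})$. This gives the lower bound on $p$. Replacing $x$ by $-x$ if needed, assume $x_{i_0}>0$. Then
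$$h=(1+O(\ell^{-7/2}))\,x+\ell\,(A'_{i_0i_0})^{-1/2}W_2\mathbf 1_{i_0}.$$

The algorithm accesses $h$ only through the $\hat c_m$, because $P_mh=\sum_{l\le m}\hat c_lq_l$. Given $W_1$, each $q_m$ is determined by $\hat c_1,\dots,\hat c_{m-1}$ and is orthogonal to the earlier queries. So the variables $\langle W_2\mathbf 1_{i_0},q_m\rangle$, $m\ge2$, are i.i.d. standard Gaussian. In particular $\hat c_m\ne0$ almost surely.

As $n\le4\ell^2$, a chi-square bound gives $\|P_nW_2\mathbf 1_{i_0}\|\le C\ell$. Since $\|P_nx\|^2\ge\tau_0/2$, we obtain
$$\|P_n(h-x)\|\le C\ell^{-3}\|P_nx\|\quad\text{for all }n.\tag{9}$$
This proves the claim on $\langle P_nh,u\rangle$.

*Step 2: The coupling.* Condition on $A'$. Then $q_m$ and $\hat c_m$ are functions of the responses $(I-P_l)W_1q_l$ with $l<m$. By orthogonal invariance and induction, given these responses, the compression of $W_1$ to the range of $I-P_{m-1}$ is a GOE matrix. Hence the next response has conditional law $\mathcal N(0,I-P_m)$.

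Take $B$ independent of $A'$, and put
$$V_m=\sum_{l\le m}\hat c_l^2,\qquad g_m=\frac{B(V_m)-B(V_{m-1})}{\hat c_m}.$$
Generate the run recursively, using $(I-P_m)g_m$ as the $m$-th response. The time $V_m$ is determined by the path up to $V_{m-1}$. By the strong Markov property, $g_m$ is standard Gaussian given the past. So the joint law of $A'$ and the run is unchanged.

*Step 3: The error.* Let $c_m=\langle x,q_m\rangle$ and $\tau=\|P_nx\|^2=(1+o(1))\beta p$. Then $y_m=c_mx+g_m+\Delta_m$, where
$$\Delta_m=(\hat c_m-c_m)P_mh+c_mP_m(h-x)-P_mg_m .$$
The sum $\sum_m\|P_mg_m\|^2$ is chi-square with $O(\ell^4)$ degrees of freedom. Together with (9), this gives
$$\Big(\sum_{m\le n}\|\Delta_m\|^2\Big)^{1/2}\le C\ell^{-3}\tau+C\ell^2\le C\ell^{-3}\tau .$$
By Cauchy–Schwarz, $z$ is within $C\ell^{-3}\tau$ of $\theta x+B(V_n)/\sqrt{V_n}$, where $\theta=\langle P_nh,x\rangle/\|P_nh\|>0$. By (9), both $\theta^2$ and $V_n$ equal $(1+o(1))\tau$.

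Round $\theta^2$ and $V_n$ down to a geometric grid of ratio $1+1/d$ on $[\tau_0/2,2\|x\|^2]$. The grid has $O(d\ell)$ points, since $\|x\|^2\le d\tau_0$. Rounding moves $\theta x$ by at most $C\tau/\sqrt d$.

By the reflection principle and a union bound, each coordinate of $B(V)/\sqrt V$ varies by at most $C\sqrt{\ell/d}$ on each grid cell. So rounding moves the noise by at most $C\sqrt\ell$ in norm. Both changes are absorbed into $\Delta$. ∎

### A.3. Proof of Theorem 2.1

*Step 1: A uniform event.* Apply Lemma A.5 with $\nu=\pm\sqrt\Lambda u$ and $g=B(V)/\sqrt V$, for both signs, all grid pairs $(\Lambda,V)$, and all $t$ with $H_t\ge\ell^8$. With probability at least $1-d^{-1}$, all these conclusions and those of Lemma A.6 hold.

*Step 2: Progress in one round.* If $K=1$, part (a) follows from Lemma A.6. Otherwise consider a round that starts with $p<E_K$. Let $k<K$ be the largest index with $E_k\le(1+\varepsilon/10)p$. It exists because $p\ge(1-o(1))E_1$. Then
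$$E_{k+1}\ge\min\{(1+\varepsilon/10)p,\ E_K\}>p .$$
For the index $j$ in the hypothesis, with $R=R(L_j,M_{kj})\le\ell$,
$$\Lambda a_j^2\ge\frac{(1-o(1))(2R+\varepsilon\ell)}{1+\varepsilon/10}\ge2R+\varepsilon\ell/2 .$$

Take $t$ from Lemma A.4. We have $\Lambda E_{k+1}\ge(1-o(1))(\beta p)^2\ge\ell^{10}/2$. Thus $H_t\ge\ell^8$ and $\|\Delta\|\le C\ell^{-3}\sqrt{\Lambda E_{k+1}}\le\ell^{-2}\sqrt{H_t}$. Lemmas A.4 and A.5 now give, for $v=f_t(z)$,
$$\frac{\|v\|}{\langle v,\nu\rangle}\le\frac{\sqrt{S_t}+o(\sqrt{\Lambda E_{k+1}})}{(1-o(1))N_t}\le\frac{1+o(1)}{\sqrt{\Lambda E_{k+1}}}.$$
The vector $v$ joins the subspace, so the next value of $p$ is at least $(1-o(1))E_{k+1}$.

*Step 3: Conclusion.* The value of $p$ never decreases and starts above $1/(2d)$. Each round multiplies it by at least $1+\varepsilon/20$ until it reaches $(1-o(1))E_K$. This takes $O(\ell/\varepsilon)<\ell^{3/2}$ rounds. Lemma A.6 then gives (a).

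For (b), suppose $\beta_k\le\min\{\beta/(1+\varepsilon),d^{1/2-\delta}\}$, and let $j$ attain the minimum in (3). Then $E_ka_j^2\ge d^{2\delta-1}$. Since $a_j^2\le1/(jE_j)$,
$$L_j-M_{kj}\ge\log(dE_ka_j^2)\ge2\delta\ell .$$
So $R\ge\delta\ell$, and $\beta^2E_ka_j^2\ge2(1+\varepsilon)^2R\ge2R+\varepsilon\delta\ell$. Apply (a) with $\varepsilon\delta$ in place of $\varepsilon$, taking $K$ to be the first index with $E_K\ge\gamma$. Taking instead the first $K$ with $\beta_K>\beta/(1+\varepsilon)$ gives the claim about $\Gamma$. ∎

### A.4. Proof of Theorem 2.2

Put $x=\sqrt\beta u$, $b_j=\sqrt\beta a_j$, $\tau=\beta E_k$ and $\nu_j=\sqrt\tau b_j$. The hypothesis gives
$$\nu_j^2\le(1-\varepsilon)\big(1+2R(L_j,M_{kj})\big)\le3\ell\qquad(k<j\le s).\tag{10}$$

*Step 1: Independent blocks.* Let $\mathcal H$ be the set of the $k$ hinted positions. Choose uniformly random disjoint blocks $I_j\subset\mathcal H^c$ of sizes $n_j=\lceil d/(4j\ell)\rceil$, for $k<j\le s$. They fit because $\sum_jn_j\le s-k+d/2\le d-k$. Place $\pm b_j$ at a uniform position of $I_j$. By symmetry, $u$ has exactly the prescribed law.

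Let $\mathcal G$ contain the hints, the columns of $Y$ indexed by $\mathcal H$, and the blocks. For $i\notin\mathcal H$, the sufficient statistic in those columns is
$$z_i=\langle Y_{i,\mathcal H},x_{\mathcal H}\rangle/\sqrt\tau=\sqrt\tau x_i+g_i,$$
with i.i.d. standard Gaussian $g_i$. Given $\mathcal G$, the vectors $x_{I_j}$ are independent. For $i\in I_j$,
$$w_i:=\mathbb P(x_i\ne0\mid\mathcal G)=\frac{\cosh\nu_jz_i}{\sum_{l\in I_j}\cosh\nu_jz_l},\qquad\bar x_i:=\mathbb E[x_i\mid\mathcal G]=b_jw_i\tanh\nu_jz_i .$$
Let $\rho_j=\mathbb E\sum_{i\in I_j}w_i^2$. Then $\rho_j\ge1/d$, and $\rho_j=\mathbb Ew_{i_*}$ for the planted position $i_*\in I_j$.

*Step 2: Each block remains hidden.* We claim that, for a fixed $c_1>0$,
$$\nu_j^2\rho_j\le d^{-c_1}E_k/E_j .\tag{11}$$
Drop the subscripts, so that $E_k/E_j=e^{-M}\ge1/d$ and $1/n\le4\ell e^{-L}$.

Suppose first that $L-M<\delta\ell$. From $a_j^2\le1/(jE_j)$ and $\beta^2\le d^{1-2\delta}$ we get $\nu^2\le d^{-2\delta}e^{L-M}\le1$. Also $\rho\le\mathbb E\cosh(\nu z_{i_*})/n\le C\ell e^{-L}$. Multiplying gives (11).

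Now suppose $L-M\ge\delta\ell$. Then $R\ge\delta\ell/2$, and (10) gives $\nu^2/2\le R-\varepsilon\delta\ell/3\le L-\varepsilon\delta\ell/3$. The number of unplanted positions in the block with $z_i\ge\nu$ is binomial, with mean at least $cne^{-\nu^2/2}/\sqrt\ell\ge d^{\varepsilon\delta/4}$.

With probability at least $1-d^{-3}$, this number exceeds half its mean. On that event $\sum_l\cosh\nu z_l\ge cne^{\nu^2/2}/\sqrt\ell$, so
$$w_{i_*}\le\min\{1,\ C\ell^{3/2}e^{-L-\nu^2/2+\nu|z_{i_*}|}\}.$$
Use $\min\{1,y\}\le y^\vartheta$ for $0<\vartheta\le1$, and integrate over $z_{i_*}\sim\mathcal N(\pm\nu,1)$:
$$\rho\le C\ell^{3/2}\exp\big(-\vartheta L+\vartheta(1+\vartheta)\nu^2/2\big)+d^{-3}.$$
By Lemma A.2(c), $\nu^2/2<R(L,M+\sigma\ell)$ for a fixed $\sigma>0$. By Lemma A.2(a), some $\vartheta$ makes the exponent at most $-M-\sigma\ell$. This proves (11).

*Step 3: Block sums.* Define
$$U=\sum_{j>k}b_j^2\nu_j^2\rho_j,\qquad\Sigma_1=\mathbb E\sum_{i\notin\mathcal H}\bar x_i^2,\qquad\Sigma_r=\sum_{j>k}b_j^{2r}\rho_j\quad(r\ge2).$$
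By (11), $E_k\le E_j$ and $a_j^2/E_j\le1/j$,
$$U\le d^{-c_1}\min\{\beta(1-E_k),\ \tau\ell\}.\tag{12}$$

Let $z_*=\max_i|z_i|$. By (10), $\mathbb E[z_*^2;\,z_*^2>C\ell]\le1/d\le\rho_j$ for large $C$. Since $|\tanh y|\le|y|$ and $\sum_{I_j}w_i^2\le1$, it follows that $\Sigma_1\le C\ell U$. Put $\lambda=3\ell/\tau$, so that $b_j^2\le\lambda$. For $r\ge2$ we have $\Sigma_r\le\lambda^{r-2}U/\tau$. Hence
$$\Sigma_r\le C\ell U\lambda^{r-1}\qquad(r\ge1).\tag{13}$$

*Step 4: Cumulants.* For a tuple $\mathbf i=(i_0,\dots,i_{2m})$ in $\mathcal H^c$, let $\kappa(\mathbf i)$ be the joint cumulant, given $\mathcal G$, of
$$x_{i_0},\ x_{i_1}x_{i_2},\ \dots,\ x_{i_{2m-1}}x_{i_{2m}}.$$
Given $\mathcal G$, the estimator is a polynomial in the submatrix $Y_{\mathcal H^c,\mathcal H^c}$. Apply Lemma A.1 to each coordinate outside $\mathcal H$. Normalising the diagonal noise only shrinks the cumulants. Cauchy–Schwarz over all coordinates and over $\mathcal G$ then gives
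$$(\mathbb E\langle F,x\rangle)^2\le\Big(\tau+\sum_{m=0}^D\sum_{\mathbf i}\mathbb E\kappa(\mathbf i)^2\Big)\mathbb E\|F\|^2.\tag{14}$$

The cumulant vanishes if some index lies in no block. By conditional independence, it also vanishes unless the $m$ pairs connect all the blocks visited by $\mathbf i$. So at most $m+1$ blocks are visited.

In the moment formula for the cumulant, the absolute coefficients sum to the number of cyclically ordered set partitions of $m+1$ objects. This is at most $(m+1)^m$. A moment containing two distinct indices of one block is zero, and every other moment factors over indices. Therefore
$$|\kappa(\mathbf i)|\le(m+1)^m\prod_i\omega_i,$$
where the product is over the distinct indices of $\mathbf i$. For $i\in I_j$ of multiplicity $r$ we may take $\omega_i=b_j^rw_i$. If $r=1$ we may instead take $\omega_i=|\bar x_i|$.

Fix which of the $2m+1$ slots share a block and which share an index. There are at most $(2m+1)^{4m}$ such patterns. Consider a block $I_j$ that holds $r\ge2$ slots. Summing $\prod\omega_i^2$ over its indices gives at most $b_j^{2r}\sum_{I_j}w_i^2$, because $\sum_{I_j}w_i^2\le1$. A block with one slot gives $\sum_{I_j}\bar x_i^2$.

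These quantities are independent for distinct blocks. So, by (13), a pattern with $v\le m+1$ blocks holding $r_1,\dots,r_v$ slots contributes at most $(m+1)^{2m}$ times
$$\prod_{l=1}^v\Sigma_{r_l}\le(C\ell U)^v\lambda^{2m+1-v}=C\ell U\,(C\ell U\lambda)^{v-1}(\lambda^2)^{m+1-v}.$$
By (12), $C\ell U\lambda\le C\ell^3d^{-c_1}$. The double sum in (14) is thus at most
$$C\ell U\sum_{m=0}^D\Big((3D)^6\max\{C\ell^3d^{-c_1},\ \lambda^2\}\Big)^m .$$
For small enough $c$, the bound on $D$ makes the ratio of this series at most $1/2$. By (12), the sum is then at most $d^{-c}\beta(1-E_k)$. Dividing (14) by $\beta$ completes the proof. ∎

### A.5. Proof of Corollary 2.3

For $E\in[\mu^2,\gamma]$, let
$$\Phi(E)=\frac{R(L,\log(1/E))}{E(1-E)}.$$
By (5) and Lemma A.2(a), the numerator lies in $[\delta\ell/2,\ell]$. By Lemma A.2(c), changing its arguments by $O(\log\ell)$ changes it by a factor $1+o(1)$.

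*Step 1: Bounding each barrier.* Let $u\in\mathcal U$ and $E=E_k<\gamma$. Let $j$ be the last index with $a_j^2\ge(1-1/\ell)(1-E)/s$. The later entries carry energy at most $(1-1/\ell)(1-E)$. Hence $j>k$, $E_j-E\ge(1-E)/\ell$ and $E_j\ge1/\ell$.

If $j\ge s/\ell^3$, using $j$ in (3) gives $\beta_k^2\le(1+o(1))2s\Phi(E)$. Otherwise $a_{k+1}^2\ge\ell^2(1-E)/s$, and using $k+1$ gives $\beta_k^2=o(s\Phi(E))$.

*Step 2: Attaining the bound.* Take $a_1^2=E\in[\mu^2,\gamma)$ and $s-1$ further equal entries. By monotonicity of $R$, the minimum defining $\beta_1$ is attained at $j=s$. So $\beta_1^2=(1+o(1))2s\Phi(E)$.

*Step 3: Maximising $\Phi$.* There are three ranges.

- If $E\ge1/2$, then $\Phi(E)\le L/(\gamma(1-\gamma))$.
- If $E\le\min\{1/2,\ell\mu^2\}$, then $\Phi(E)\le(1+o(1))\Phi(\mu^2)$.
- If $\ell\mu^2<E\le1/2$, then $\Phi(E)\le2/\mu^2=o(\Phi(\mu^2))$.

Since $\gamma\ge1/4$, we also have $\Phi(\gamma)=(1+o(1))L/(\gamma(1-\gamma))$. Thus $2s\sup\Phi=(1+o(1))\bar\beta^2$.

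Finally, $\bar\beta^2\mu^4\ge\delta\ell s\mu^2\ge\ell^{10}$ gives (4), and $\bar\beta\le d^{1/2-\delta/3}$. Apply Theorem 2.1(b) with a slightly smaller fixed $\zeta$, and with $\varepsilon/2$ and $\delta/4$. ∎

### A.6. Proof of Theorem 3.1

Condition (4) holds as in Appendix A.5. Fix any small $\zeta'>0$, with corresponding $\gamma'$. If $\mu^2\ge\gamma'$, then $\beta_*(u,\zeta')=0$. Otherwise Corollary 2.3 applies at accuracy $\zeta'$. Hence $\mathrm{dist}(u,\hat u)=o(1)$ with probability at least $1-d^{-1}$. Truncation and normalisation each at most double the error. After choosing the sign of $u$, we therefore have $\|v-u\|=o(1)$.

Write $Yv=bu+Wu+\Delta$, where $b=\beta\langle u,v\rangle=(1+o(1))\beta$ and $\Delta=W(v-u)$. By Gaussian concentration and a union bound, all principal submatrices of $W$ of size at most $3s$ have norm at most $C\sqrt{s\ell}$. Any $s$ entries of $\Delta$ thus have norm $o(\sqrt{s\ell})$. In particular, all entries outside the largest $s$ are $o(\sqrt\ell)$.

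Let $t=(1+\varepsilon/2)\sqrt{2L}$, let $w=\mathrm{soft}_t(Yv)$, and let $\mathcal T$ be the support of $u$. Recall that $L\ge\delta\ell$ and $s\to\infty$. Since $\|(Wu)_{\mathcal T}\|\le C(\sqrt s+\sqrt\ell)$,
$$\|w_{\mathcal T}-bu\|\le t\sqrt s+o(\sqrt{s\ell}).$$

Off the support, the entries of $Wu$ are i.i.d. standard Gaussian. The small entries of $\Delta$ are below $t-\sqrt{2L}$, so
$$\|w_{\mathcal T^c}\|\le o(\sqrt{s\ell})+\|\mathrm{soft}_{\sqrt{2L}}((Wu)_{\mathcal T^c})\|.$$
The last norm is 1-Lipschitz and has mean square at most $Cde^{-L}=Cs$. It is therefore $o(\sqrt{s\ell})$. All these events fail with total probability at most $d^{-1}$.

Using $\gamma(1-\gamma)\le\zeta^2$ in (6), we have $\beta\ge(1+\varepsilon)\sqrt{2sL}/\zeta$. Hence
$$\sin\angle(w,u)\le\frac{\|w-bu\|}{b}\le(1+o(1))\frac{1+\varepsilon/2}{1+\varepsilon}\,\zeta .$$
As the angle tends to zero, $\mathrm{dist}(u,\tilde u)=(1+o(1))\sin\angle(w,u)\le\zeta$. ∎
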